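\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\dt}{d_{\mathrm{tot}}}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Event-Triggered Policy Gradient for Networked Multi-agent Reinforcement Learning from Human Feedback:\\ Near-Optimal Dependence on the Network and the Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
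\maketitle

\begin{abstract}
We study how many human comparisons a network of $N$ agents needs to find a policy with $\|\nabla J\|^2\le\epsilon$ when each evaluator sees only a $\kappa$-hop neighborhood. The theorem of Dai et al.\ (2026) requires $\tO(N^5\dt^5\epsilon^{-5})$ comparisons, where $\dt$ is the number of policy parameters, and it requires $\kappa$ to grow as $\epsilon$ decreases. Under a subset of their assumptions, we analyze an event-triggered algorithm that fits no reward model. With local communication it uses $\tO(N^{3/2}\epsilon^{-3/2})$ comparisons, up to neighborhood sizes and local dimensions. When the agents pool their feedback it uses $\tO(\dt\chi_\kappa^2\epsilon^{-3/2})$ comparisons at any fixed $\kappa$, with no spatial truncation error. Here $\chi_\kappa$ is the least $\ell_1$-norm of a signed weighting of the neighborhoods that counts every agent exactly once. Lower bounds, valid even for centralized learners that know the dynamics, show that the factors $N^{3/2}$, $\chi_\kappa^2$ and $\epsilon^{-3/2}$ are necessary. In particular, on every connected graph the spatial error can be removed if and only if $\chi_\kappa<\infty$. We also determine, up to a factor of the horizon, the error caused by a misspecified preference model.
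\end{abstract}

\section{Introduction}
Preference-based reinforcement learning replaces a numerical reward by human comparisons of trajectories \citep{Christiano}. Since every comparison takes human effort, their number is a basic measure of cost. \citet{ZY} showed that a single agent can reach a stationary policy without fitting a reward model. Their method shows each pair of trajectories to many evaluators, inverts the link function and takes a zeroth-order step.

\citet{Dai} carried this approach to the networked multi-agent reinforcement learning (NMARL) model of \citet{Qu}. Each of their evaluators sees $H$ steps of one $\kappa$-hop neighborhood. With $T$ iterations, $K$ pairs per iteration and $M$ evaluators per pair, their Theorem~3 bounds the mean squared gradient norm by a constant times
\begin{equation}\label{old}
\frac{LNR\dt^2}{(1-\gamma)T}
+\frac{B^2R^2N\big((H+1)\gamma^H+2\gamma^{\kappa+1}\big)^2}{(1-\gamma)^4}
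+\frac{LR\sqrt{N\dt}}{(1-\gamma)\sqrt K}
+LN\dt L_\sigma\sqrt{\frac{\log M}{M}} .
\end{equation}
The constants are defined in Sections~\ref{s:model} and~\ref{s:alg}. Making \eqref{old} smaller than $\epsilon$ takes $NTKM=\tO(N^5\dt^5\epsilon^{-5})$ one-bit queries.

Faster methods are known when rewards are observed. Variance reduction needs $\mathcal O(\epsilon^{-3/2})$ trajectories if the score function is smooth \citep{Xu,Paczolay}. Trajectory reuse needs $\tO(\epsilon^{-1})$, with constants depending on the dimension and on a uniform bound for the divergence between any two policies \citep{Montenegro}. Neither the smoothness of the score nor such a divergence enters \eqref{old}. \citet{Assmus} reuse preference labels through importance weights; their analysis concerns the estimator and not the cost of reaching stationarity. The lower bounds of \citet{Paczolay} hold in a black-box model that hides states and actions. None of these works treats evaluators who see only part of a network.

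\begin{table}[t]
\centering\small
\caption{Total cost of reaching $\|\nabla J\|^2\le\epsilon$ for small $\epsilon$, omitting logarithms and $B,L,L_\sigma,R,\gamma$. The quantities $d_*,\omega,n_\kappa$ are local dimensions and neighborhood sizes.}\label{tab}
\begin{tabular}{llll}
\toprule
 & Queries & Rollouts & Radius $\kappa$\\
\midrule
\citet{Dai} & $N^5\dt^5\epsilon^{-5}$ & $N^2\dt^3\epsilon^{-3}$ & logarithmic in $1/\epsilon$\\
Algorithm~\ref{alg}, local design & $d_*\omega^{1/2}N^{3/2}\epsilon^{-3/2}$ & same order & logarithmic in $1/\epsilon$\\
Lower bound, Theorem~\ref{t:low}(ii) & $n_\kappa^{-1}N^{3/2}\epsilon^{-3/2}$ & & any\\
Algorithm~\ref{alg}, pooled design & $\dt\chi_\kappa^2\epsilon^{-3/2}$ & same order & any with $\chi_\kappa<\infty$\\
Lower bound, Theorem~\ref{t:low}(i) & $\chi_\kappa^2\epsilon^{-3/2}$ & & any\\
\bottomrule
\end{tabular}
\end{table}

Three issues are therefore unresolved.
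(i)~\textbf{Spatial truncation.} The term $\gamma^{\kappa+1}$ in \eqref{old} does not decrease with more feedback, and it is not known when this is unavoidable.
(ii)~\textbf{Cost of labels.} Every pair needs many evaluators, and its labels serve for a single update.
(iii)~\textbf{Optimality.} No lower bound shows how the cost must depend on the graph.
They lead to the question of this paper: \emph{how many local comparisons does a given network need?} Our contributions, summarized in Table~\ref{tab}, are the following.

\begin{enumerate}
\item \textbf{Signed combination of feedback.} Answers about overlapping neighborhoods can be combined, possibly with negative weights, so that the spatial error vanishes. The cost is governed by a graph invariant $\chi_\kappa$, the value of a linear program.
\item \textbf{Event-triggered labeling.} Agents request labels only when nearby parameters have moved. The query exponent falls from $5$ to $3/2$, without any smoothness of the score. The guarantee also covers a misspecified preference model, a problem left open by \citet{Dai}.
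\item \textbf{Lower bounds on every connected graph.} The dependence on $\epsilon$, $\chi_\kappa$, $N$, the score bound and the effective horizon is optimal in the regimes specified in Section~\ref{s:low}. We do not determine the optimal dependence on the parameter dimension.
\end{enumerate}

The estimator is assembled from known tools: the likelihood-ratio gradient \citep{Williams}, multilevel Monte Carlo \citep{Giles}, and importance-weighted reuse of a batch \citep{Metelli,Assmus}, analyzed by covering the parameter space as in \citet{Montenegro}. The lower bounds build on hidden paths \citep{Vavasis}, noisy chains \citep{Arjevani} and periodic hard functions \citep{HZ}.

Section~\ref{s:model} states the model and Section~\ref{s:alg} the algorithm. Section~\ref{s:conv} gives the convergence results, Section~\ref{s:low} the lower bounds, and Section~\ref{s:end} concludes. Proofs are in the Appendix.

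\textbf{Notations}: $\|\cdot\|$ is the Euclidean norm, $\one$ is the all-ones vector and $x_+=\max\{x,0\}$. For a set $U$ of agents, $\theta_U$ and $\nabla_U$ denote the corresponding blocks. The letters $C$ and $c_0$ stand for positive absolute constants that may change between occurrences. The symbols $\tO$ and $\widetilde\Omega$ hide factors polylogarithmic in the problem parameters.

\section{NMARL problem}\label{s:model}
\subsection{The networked model}
The agents $\cN=\{1,\dots,N\}$ are the vertices of a connected undirected graph $\cG$ of diameter $D_\cG$. Let $\cN^\kappa(\cC)$ be the set of agents within distance $\kappa\ge0$ of a set $\cC$. Write $\cN_i^\kappa=\cN^\kappa(\{i\})$ and $n_\kappa=\max_i|\cN_i^\kappa|$.

\textbf{Dynamics}: Local state and action spaces are finite, and the initial global state has a fixed distribution. At step $h$ the agents independently draw $a_{i,h}\sim\pi_i(\cdot|s_{i,h},\theta_i)$ and then $s_{i,h+1}\sim\mathcal P_i(\cdot|s_{\cN_i^1,h},a_{i,h})$. Here $\theta_i\in\R^{d_i}$, $\theta=(\theta_i)_i$ and $\dt=\sum_id_i$. A \emph{rollout} $\tau$ consists of the first $H$ steps of this process.

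\textbf{Objective}: With local rewards $r_i$ and discount factor $\gamma\in(0,1)$, the agents maximize
\[
J(\theta)=\frac1N\sum_{i\in\cN}\sum_{h\ge0}\gamma^hJ_{i,h}(\theta),\qquad J_{i,h}(\theta)=\E_\theta\, r_i(s_{i,h},a_{i,h}).
\]
Let $J^H$ be the same sum restricted to $h<H$.

\begin{assumption}\label{a:r}
All rewards satisfy $|r_i|\le R$.
\end{assumption}
\begin{assumption}\label{a:B}
Each $\log\pi_i(a_i|s_i,\theta_i)$ is differentiable in $\theta_i$, with gradient of norm at most $B$.
\end{assumption}
\begin{assumption}\label{a:L}
The gradient $\nabla J$ is $L$-Lipschitz.
\end{assumption}
These are Assumptions 1, 5 and part of 6 in \citet{Dai}. We use neither their exploration condition nor the smoothness of their truncated objectives. Put $R_H=R(1-\gamma^H)/(1-\gamma)$ and $b=B\sqrt H$. Let $\Delta$ be a known upper bound on $\sup J-J(\theta_0)$, where $\theta_0$ is the initial parameter; $\Delta=2R/(1-\gamma)$ is always valid.

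\subsection{Some properties of the model}
The score of a rollout is $\psi(\tau;\theta)=(\psi_i)_i$, where $\psi_i=\sum_{h<H}\nabla_{\theta_i}\log\pi_i(a_{i,h}|s_{i,h},\theta_i)$. We call $X$ \emph{$s$-sub-Gaussian} if $\E e^{\lambda X}\le e^{\lambda^2s^2/2}$ for all real $\lambda$.

\begin{lemma}\label{l:basic}
Suppose Assumption~\ref{a:B} holds.

(i) $J_{i,h}$ depends only on the parameters of the agents in $\cN_i^h$.

(ii) $\nabla\E_\theta\phi(\tau)=\E_\theta[\phi(\tau)\psi(\tau;\theta)]$ for every function $\phi$.

(iii) For every unit vector $v$, the variable $\langle v,\psi(\tau;\theta)\rangle$ is $b$-sub-Gaussian under $\PP_\theta$.
\end{lemma}
Part (i) is the finite speed of propagation used by \citet{Qu}.

\section{Event-triggered policy gradient algorithm}\label{s:alg}
\subsection{A signed combination of human feedback}
We keep the evaluators of \citet{Dai}. A \emph{query} selects an agent $j$ and two rollouts $\tau,\tau'$. An evaluator sees their restrictions to $\cN_j^\kappa$ and returns one bit, whose modeled mean is
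\begin{equation}\label{pref}
\sigma\big(\hat r_j(\tau)-\hat r_j(\tau')\big),\qquad
\hat r_j(\tau)=\frac1N\sum_{i\in\cN_j^\kappa}\sum_{h<H}\gamma^hr_i(s_{i,h},a_{i,h}).
\end{equation}

\begin{assumption}\label{a:s}
The link $\sigma:[-2R_H,2R_H]\to[0,1]$ is known and satisfies $\sigma(x)-\sigma(y)\ge(x-y)/L_\sigma$ for $x\ge y$. Each answer is a fresh Bernoulli variable whose mean is a function of $(j,\tau,\tau')$ within $\beta\ge0$ of \eqref{pref}.
\end{assumption}
The model of \citet{Dai} satisfies this with $\beta=0$. Note that $L_\sigma\ge4R_H$. Extending $\sigma^{-1}$ and clipping it gives an $L_\sigma$-Lipschitz map $f:[0,1]\to[-2R_H,2R_H]$ with $f(\sigma(x))=x$.

Let $A_\kappa$ be the symmetric $0$--$1$ matrix whose $(i,j)$ entry is one when $i\in\cN_j^\kappa$. Define
\begin{equation}\label{chi}
\chi_\kappa=\min\{\|c\|_1:\ c\in\R^N,\ A_\kappa c=\one\},
\end{equation}
with $\chi_\kappa=\infty$ if there is no solution. For $\kappa=1$, the solutions are known in graph theory as efficient dominating functions \citep{Bange}.

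\begin{proposition}\label{p:chi}
(i) There is $u\in\R^N$ with $\one^\top u=N$ and $\|A_\kappa u\|_\infty\le N/\chi_\kappa$.

(ii) If all $\kappa$-hop neighborhoods have the same size, then $\chi_\kappa=N/n_\kappa$ and one may take $u=\one$. In particular, $\chi_0=N$, and $\chi_\kappa=1$ for $\kappa\ge D_\cG$.

(iii) On a chain, $\chi_\kappa=\lceil N/(2\kappa+1)\rceil$.

(iv) On the tree with two adjacent centers, each carrying two leaves, $\chi_1=\infty$.
\end{proposition}

The same idea can be applied locally. A \emph{design} is a partition of $\cN$ into $m$ clusters, together with a vector $c^\cC\in\R^N$ for each cluster $\cC$ such that
\begin{equation}\label{design}
(A_\kappa c^\cC)_i=1\quad\text{for all } i\in\cN^{H-1}(\cC).
\end{equation}
Put $U_\cC=\cN^{2H-2}(\cC)$ and
\[
\chi=\max_\cC\|c^\cC\|_1\ge1,\qquad d_*=\max_\cC\sum_{i\in U_\cC}d_i,\qquad \omega=\max_i|\{\cC:i\in U_\cC\}|.
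\]
Two designs are of particular interest.

\textbf{Local design} (for $\kappa\ge H-1$): each agent is a cluster and uses only its own evaluators. Then $m=N$, $\chi=1$, $\omega=n_{2H-2}$ and $d_*\le\omega\max_id_i$.

\textbf{Pooled design} (for $\chi_\kappa<\infty$ and any $H$): there is one cluster, and $c$ solves \eqref{chi}. Then $m=\omega=1$, $\chi=\chi_\kappa$ and $d_*=\dt$.

\subsection{Design of the distributed algorithm}
Choose the number of iterations $T$, an integer $\Lambda\ge0$ and $\delta\in(0,1)$. Set $M_0=\lfloor L_\sigma^2/(4R_H^2)\rfloor\ge4$, $M_\ell=2^\ell M_0$, $M=M_\Lambda$, and
\[
\varrho=\frac1{b\sqrt{8\log M}},\qquad \eta=\frac{L_\sigma b}{L\sqrt{M\dt}},\qquad
K=\Big\lceil d_*\log\Big(5+\frac{10\varrho}\eta\Big)+\log\frac{2mT}\delta\Big\rceil .
\]
Each cluster $\cC$, with $c=c^\cC$ and $U=U_\cC$, works as follows.

\textbf{Step 1. Collect a batch}: Store the current parameter as the anchor $\bar\theta$. For each level $\ell=0,\dots,\Lambda$, draw $K_\ell=2^{\Lambda-\ell}K$ independent pairs $(\tau,\tau')$ of independent rollouts under $\bar\theta$. For each pair, draw $j$ with probability $|c_j|/\|c\|_1$ and make the query $(j,\tau,\tau')$ a total of $M_\ell$ times. With $\hat p_k$ the mean of the first $M_k$ answers, give the pair the label
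\[
Y=\|c\|_1\sgn(c_j)\big(f(\hat p_\ell)-f(\hat p_{\ell-1})\big),
\]
omitting the second term when $\ell=0$. A batch costs $(\Lambda+1)KM$ queries and at most $4KM/M_0$ rollouts.

\textbf{Step 2. Reweight the batch}: At a parameter $\theta$, compute
\begin{equation}\label{est}
\hat g_\cC(\theta)=\sum_{\ell=0}^\Lambda\frac1{K_\ell}\sum_{\text{pairs of level }\ell}Y\min\{w(\tau),e\}\,\psi_\cC(\tau;\theta),
\qquad
w(\tau)=\prod_{i\in U}\prod_{h<H}\frac{\pi_i(a_{i,h}|s_{i,h},\theta_i)}{\pi_i(a_{i,h}|s_{i,h},\bar\theta_i)}.
\end{equation}

\textbf{Step 3. Update the parameters}: With $[\cdot]_\eta$ denoting rounding of each coordinate to a nearest multiple of $\eta$, set
\begin{equation}\label{upd}
\theta_{t+1,\cC}=\theta_{t,\cC}+\big[\hat g_\cC(\theta_t)/L\big]_\eta .
\end{equation}

\begin{algorithm}[ht]
\caption{Event-Triggered Policy Gradient}\label{alg}
\begin{algorithmic}[1]
\Require a design, $\theta_0$, $T$, $\Lambda$, $\delta$
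\For{$t=0,\dots,T-1$, each cluster $\cC$ in parallel}
\If{$t=0$ or the anchor of $\cC$ satisfies $\|(\theta_t-\bar\theta)_{U_\cC}\|>\varrho$}
\State replace the anchor and the batch of $\cC$ by Step 1
\EndIf
\State compute $\hat g_\cC(\theta_t)$ by \eqref{est} and update by \eqref{upd}
\EndFor
\State \textbf{Output:} a uniformly random element of $\theta_0,\dots,\theta_{T-1}$
\end{algorithmic}
\end{algorithm}

\begin{remark}
Unlike the zeroth-order method of \citet{Dai}, Algorithm~\ref{alg} has each agent evaluate its own action probabilities and score. In the local design, states and actions travel $\kappa$ hops, as in their method. Scalar likelihood ratios and displacements travel $2H-2\le2\kappa$ hops. In the pooled design, these scalars and the labels cross the whole network. Parameter vectors and gradients are never transmitted.
\end{remark}

\section{Convergence analysis of Algorithm~\ref{alg}}\label{s:conv}
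\subsection{Auxiliary results}
The first result shows that only the temporal truncation causes an error, and that this error does not grow with $N$.

\begin{theorem}\label{t:trunc}
Suppose Assumptions~\ref{a:r} and~\ref{a:B} hold.

(i) For all $\theta$ and $H\ge0$,
\[
\|\nabla J(\theta)-\nabla J^H(\theta)\|\le\zeta_H:=\frac{BR\gamma^H}{1-\gamma}\sqrt{H+\frac1{1-\gamma}} .
\]

(ii) For every cluster of a design and all $\theta,\bar\theta$, with $\tau,\tau'$ independent rollouts under $\bar\theta$,
\[
\E\Big[\sum_jc^\cC_j\big(\hat r_j(\tau)-\hat r_j(\tau')\big)\,w(\tau)\,\psi_\cC(\tau;\theta)\Big]=\nabla_\cC J^H(\theta).
\]
\end{theorem}

\subsection{Gradient bias and gradient noise}
An iterate depends on the batch that is reused to estimate its gradient. The rounding in \eqref{upd} confines the iterates to a lattice, which lets us control this dependence even if the score is discontinuous.

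\begin{theorem}\label{t:grad}
Suppose Assumptions~\ref{a:r}--\ref{a:s} hold. With probability at least $1-\delta$, for all $t<T$ and all clusters,
\[
\|\hat g_\cC(\theta_t)-\nabla_\cC J^H(\theta_t)\|\le\chi L_\sigma b\Big(C\sqrt{\frac{\log M}M}+\beta\Big).
\]
\end{theorem}

\subsection{$\epsilon$-stationary convergence}
\begin{theorem}\label{t:main}
Suppose Assumptions~\ref{a:r}--\ref{a:s} hold. For every design, with probability at least $1-\delta$,
\begin{equation}\label{new}
\frac1T\sum_{t<T}\|\nabla J(\theta_t)\|^2\le\Xi:=\frac{2L\Delta}T+2\zeta_H^2+Cm\chi^2L_\sigma^2B^2H\Big(\frac{\log M}M+\beta^2\Big),
\end{equation}
and all clusters together collect at most $m+2T\sqrt{m\omega\,\Xi}/(L\varrho)$ batches.
\end{theorem}

Compared with \eqref{old}, the first term has lost the factor $N\dt^2$, and the second has lost the factor $N$ and the spatial part. The evaluator term is of order $\log M/M$ instead of its square root. There is no $K^{-1/2}$ term.

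\begin{corollary}\label{c:main}
Suppose Assumptions~\ref{a:r}--\ref{a:s} hold with $\beta=0$, and let $8\zeta_H^2\le\epsilon\le\min\{L\Delta,b^2R_H^2\}$. Take $T=\lceil4L\Delta/\epsilon\rceil$ and the least $\Lambda$ for which the last term of \eqref{new} is at most $\epsilon/4$. With probability at least $1-\delta$, the left side of \eqref{new} is at most $\epsilon$, the number of queries is
\[
Q=\tO\Big(\frac{d_*\chi^2L_\sigma^2B^2H}{\epsilon}\Big(m^2+m^{3/2}\Delta B\sqrt{\omega H/\epsilon}\Big)\Big),
\]
and the number of rollouts is $\mathcal O(QR_H^2/L_\sigma^2)$. For $H=\tO(1/(1-\gamma))$ and $m\epsilon\le\omega b^2\Delta^2$, this gives
\begin{equation}\label{cost}
Q=\tO\Big(\frac{\Gamma\,L_\sigma^2\,\Delta B^3}{(1-\gamma)^{3/2}\epsilon^{3/2}}\Big),\qquad
\Gamma=\begin{cases}\dt\,\chi_\kappa^2&\text{in the pooled design},\\ d_*\omega^{1/2}N^{3/2}&\text{in the local design}.\end{cases}
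\end{equation}
\end{corollary}
The constant $L$ enters the query bound only through a logarithm. A guarantee in expectation follows as well. Theorem~\ref{t:trunc}(i) gives $\|\nabla J\|\le\zeta_0$. Hence, if we take $\delta\le\epsilon/\zeta_0^2$ and halt when the query bound is reached, the output satisfies $\E\|\nabla J\|^2\le2\epsilon$.

\section{Lower bounds}\label{s:low}
A \emph{learner} is any centralized randomized algorithm that knows everything except the rewards. It may generate any number of rollouts, of any length and under any policies. It makes at most $Q$ adaptive queries \eqref{pref} on pairs of these rollouts and outputs $\hat\theta$. An \emph{instance} is an NMARL problem on $\cG$ that satisfies Assumptions~\ref{a:r}--\ref{a:L} and $\sup J-\inf J\le\Delta$. With $u$ from Proposition~\ref{p:chi}(i), put
\[
\Delta_0=\frac{\gamma^{D_\cG+1}R}{2(1-\gamma)\|u\|_\infty}.
\]

\begin{theorem}\label{t:low}
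Fix any connected graph and any $\kappa\ge0$. Let $\sigma$ be $(1/L'_\sigma)$-Lipschitz with $\sigma(0)=1/2$, and let $\Delta\le L'_\sigma/4$ and $L\ge2B^2\Delta/(1-\gamma)$. For $\beta=0$, every learner has an instance on which
\begin{equation}\label{low}
\E\|\nabla J(\hat\theta)\|^2\ge\frac{c_0B^2}{(1-\gamma)\log^6Q}\Big(\frac{\Gamma'(L'_\sigma)^2\Delta}{Q}\Big)^{2/3}
\end{equation}
in each of the cases (i) and (ii), where $Q_0=(L'_\sigma)^2\Delta^{-2}(1-\gamma)^{-3}$.

(i) $\Gamma'=\chi_\kappa^2<\infty$, $\Delta\le\Delta_0$ and $Q\ge\chi_\kappa^2Q_0$. The instance has $\dt=\mathcal O(\log Q)$.

(ii) $\Gamma'=N^{3/2}/n_\kappa$, $\Delta\le\gamma R/(2(1-\gamma))$ and $Q\ge N^3Q_0/n_\kappa$. The instance has $d_i=\mathcal O(\log Q)$ for all $i$.

(iii) Let $\Delta\le\Delta_0$. Put $\Delta'=\Delta$ if $\chi_\kappa=\infty$, and $\Delta'=\min\{\Delta,\chi_\kappa L'_\sigma\beta\}$ otherwise. For every $Q$ and every learner, there are an instance and evaluators within $\beta$ of \eqref{pref} such that $\E\|\nabla J(\hat\theta)\|^2\ge c_0(B\Delta')^2$.
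\end{theorem}

The linear link has $L'_\sigma=L_\sigma$, and the Bradley--Terry link has $L'_\sigma=4$. Solving \eqref{low} for $Q$ shows that, for small $\epsilon$,
\[
Q=\widetilde\Omega\Big(\frac{\Gamma'(L'_\sigma)^2\Delta B^3}{(1-\gamma)^{3/2}\epsilon^{3/2}}\Big)
\]
queries are necessary. For the linear link this compares with \eqref{cost} as follows.

\textbf{A fixed network at high accuracy.} By (i), the pooled design is optimal on every connected graph with $\chi_\kappa<\infty$, up to logarithms and the factor $\dt$. That factor is itself logarithmic on the hard instances.

\textbf{Large sparse networks.} Part (ii) applies once $N\epsilon$ is below $(1-\gamma)B^2\Delta^2$ by a polylogarithmic factor. It shows that the local design with $\kappa=H-1$ is optimal up to logarithms and the factor $n_\kappa n_{2\kappa}^{3/2}\max_id_i$. On chains, grids and other graphs of polynomial growth, $n_{2\kappa}$ is polylogarithmic in $1/\epsilon$ for fixed $\gamma$. The exponent $3/2$ of $N$ is therefore sharp.

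\textbf{Error floors.} By (iii) and Corollary~\ref{c:main}, arbitrary accuracy is attainable at a fixed radius exactly when $\chi_\kappa<\infty$. A wider view can be harmful: on the tree of Proposition~\ref{p:chi}(iv), radius $0$ permits arbitrary accuracy and radius $1$ does not. Part (iii) also shows that, for small $\beta$, the misspecification term of the pooled design is optimal up to the factor $H$.

\begin{remark}
Like \eqref{old} and \eqref{new}, these statements are uniform in the sizes of the local spaces, which grow with $Q$ in (i) and (ii). For learners with a finite budget of rollouts, they persist under the exploration condition of \citet{Dai}. To see this, halve the rewards of the hard instances and mix the initial distribution with the uniform one, with weight $\upsilon>0$. The policies are periodic in $\theta$ and bounded away from zero, so the exploration condition holds. As $\upsilon\to0$, the objective and its first two derivatives converge uniformly, and the probability that any rollout is affected tends to zero.
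\end{remark}

\section{Conclusions}\label{s:end}
Event-triggered reuse of labels lowers the query exponent of NMARL from human feedback from $5$ to the optimal value $3/2$. The network contributes a factor $\chi_\kappa^2$ at high accuracy and a factor $N^{3/2}$ on large sparse graphs, and $\chi_\kappa$ decides whether evaluators with a fixed view suffice. It remains open whether the factor $d_*$ can be removed, and what the cost is when the link function is entirely unknown.

\section{Appendix}
\subsection{Preliminary Lemma}
We use the following standard facts \citep{Hoeffding,Vershynin}.

\begin{lemma}\label{l:conc}
(i) Suppose the $k$th term of a martingale difference sequence lies, given the past, in an interval of deterministic length $2s_k$. Then the sum is $(\sum_ks_k^2)^{1/2}$-sub-Gaussian.

(ii) An $s$-sub-Gaussian $X$ satisfies $\E X^2\le s^2$, $(\E|X|^k)^{1/k}\le Cs\sqrt k$ for $k\ge1$, and $\PP(X>x)\le e^{-x^2/(2s^2)}$ for $x\ge0$.

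(iii) (Bernstein) If the $X_i$ are independent and $(\E|X_i|^k)^{1/k}\le s_ik$ for all $k\ge1$, then
\[
\PP\Big(\Big|\sum_i(X_i-\E X_i)\Big|\ge x\Big)\le2\exp\Big(-c_0\min\Big\{\frac{x^2}{\sum_is_i^2},\frac x{\max_is_i}\Big\}\Big).
\]

(iv) There is a set of at most $5^d$ unit vectors $v\in\R^d$ such that $\|x\|\le2\max_v\langle v,x\rangle$ for all $x$.
\end{lemma}

\subsection{Proof of Lemma~\ref{l:basic}}
(i) Generate all actions and transitions from independent uniform variables. By induction on $h$, the pair $(s_{i,h},a_{i,h})$ is a function of these variables, the initial state and $\theta_{\cN_i^h}$.

(ii) There are finitely many rollouts, and $\nabla\PP_\theta(\tau)=\PP_\theta(\tau)\psi(\tau;\theta)$.

(iii) At each step, reveal the global state and then the actions one at a time. The terms $\langle v_i,\nabla_{\theta_i}\log\pi_i(a_{i,h}|s_{i,h},\theta_i)\rangle$ are martingale differences bounded by $B\|v_i\|$. Apply Lemma~\ref{l:conc}(i), using $\sum_{h<H}\sum_iB^2\|v_i\|^2=b^2$. \qed

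\subsection{Proof of Proposition~\ref{p:chi}}
(i) If $\chi_\kappa<\infty$, linear programming duality gives $\chi_\kappa=\max\{\one^\top u:\|A_\kappa u\|_\infty\le1\}$, and we rescale a maximizer. Otherwise $\one\notin\operatorname{range}A_\kappa=(\ker A_\kappa)^\perp$, so some kernel vector has sum $N$.

(ii) The vector $\one/n_\kappa$ is feasible in \eqref{chi} and in its dual, with the same value.

(iii) Cover the chain by $\lceil N/(2\kappa+1)\rceil$ consecutive intervals of $2\kappa+1$ integers, overhanging by at most $\kappa$ at each end. The indicator of their centers is feasible in both programs.

(iv) The vector equal to $1$ on the leaves and $-1$ on the centers lies in $\ker A_1$ and has sum $2$. \qed

\subsection{Proof of Theorem~\ref{t:trunc}}
(i) Lemma~\ref{l:basic}(ii) and (iii), with horizon $h+1$, give $\|\nabla J_{i,h}\|\le RB\sqrt{h+1}$. We may therefore differentiate $J$ termwise, and the error is at most $RB\sum_{h\ge H}\gamma^h\sqrt{h+1}$. Under the probability weights $(1-\gamma)\gamma^{h-H}$, the mean of $h+1$ is $H+1/(1-\gamma)$. Jensen's inequality gives the claim.

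(ii) Let $\theta'$ agree with $\theta$ on $U_\cC$ and with $\bar\theta$ elsewhere. Then $w=d\PP_{\theta'}/d\PP_{\bar\theta}$ and $\psi_\cC(\tau;\theta)=\psi_\cC(\tau;\theta')$. The terms containing $\tau'$ vanish because $\E_{\theta'}\psi_\cC=0$. By Lemma~\ref{l:basic}(ii), the remainder equals
\[
\frac1N\sum_i(A_\kappa c^\cC)_i\sum_{h<H}\gamma^h\nabla_\cC J_{i,h}(\theta').
\]
If $i\notin\cN^{H-1}(\cC)$, then $\nabla_\cC J_{i,h}\equiv0$ for $h<H$, by Lemma~\ref{l:basic}(i). Otherwise the coefficient is one by \eqref{design}, and $\cN_i^h\subseteq U_\cC$, so $\theta'$ may be replaced by $\theta$. \qed

\subsection{Proof of Theorem~\ref{t:grad}}
Condition on the history just before a cluster $\cC$ collects a batch at $\bar\theta$. Write $c=c^\cC$, $U=U_\cC$ and $a=\chi L_\sigma b$. Fix $\theta$ with $\|(\theta-\bar\theta)_U\|\le\varrho$ and a unit vector $v$. Define $\theta'$ as in the previous proof, and put $Z=\langle v,\psi_\cC(\tau;\theta)\rangle$ and $\bar w=\min\{w,e\}$. By Lemma~\ref{l:basic}(iii), $Z$ is $b$-sub-Gaussian under $\PP_{\theta'}$.

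\emph{Clipping.} The variable $\log w$ is a sum of terms $X_{i,h}$ with $|X_{i,h}|\le s_i:=B\|\theta_i-\bar\theta_i\|$. Under $\PP_{\theta'}$, the conditional mean of $e^{-X_{i,h}}$ is one. Lemma~\ref{l:conc}(i), applied to this single term, shows that the conditional mean of $X_{i,h}$ is at most $s_i^2/2$. Put $s^2=H\sum_{i\in U}s_i^2\le1/(8\log M)\le1$. Then $\log w$ is at most $1/2$ plus an $s$-sub-Gaussian variable. Hence
\begin{equation}\label{clip}
\PP_{\theta'}(w>e)\le e^{-1/(8s^2)}\le1/M.
\end{equation}

\emph{Bias.} The pairs have the same law at all levels, so the levels telescope in expectation:
\[
\E\langle v,\hat g_\cC(\theta)\rangle=\E[y\bar wZ],\qquad y=\sum_jc_j\,\E[f(\hat p_\Lambda)\mid j,\tau,\tau'].
\]
Let $y_0=\sum_jc_j(\hat r_j(\tau)-\hat r_j(\tau'))$. A mean of $M$ answers has standard deviation at most $1/(2\sqrt M)$, so $|y-y_0|\le\chi L_\sigma(\beta+1/(2\sqrt M))$. Also $|y|\le2\chi R_H\le\chi L_\sigma/2$. Now write
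\[
\E[y\bar wZ]=\E[y_0wZ]+\E[(y-y_0)wZ]-\E[y(w-\bar w)Z].
\]
The first term is $\langle v,\nabla_\cC J^H(\theta)\rangle$ by Theorem~\ref{t:trunc}(ii). For the second, use $\E[w|Z|]=\E_{\theta'}|Z|\le b$. For the third, \eqref{clip} and the Cauchy--Schwarz inequality give $\E[(w-\bar w)|Z|]\le\E_{\theta'}[|Z|;w>e]\le b/\sqrt M$. Since $v$ is arbitrary,
\begin{equation}\label{bias}
\|\E\hat g_\cC(\theta)-\nabla_\cC J^H(\theta)\|\le a(M^{-1/2}+\beta).
\end{equation}

\emph{Noise.} At level zero, $|Y|\le2\chi R_H\le\chi L_\sigma/\sqrt{M_0}$. At level $\ell\ge1$, given $(j,\tau,\tau')$, the difference $\hat p_\ell-\hat p_{\ell-1}$ is a sum of $M_\ell$ centered answers with coefficients $\pm1/M_\ell$. It is therefore $(4M_\ell)^{-1/2}$-sub-Gaussian. At every level, then,
\[
\E[|Y|^k\mid j,\tau,\tau']\le\big(C\chi L_\sigma\sqrt{k/M_\ell}\big)^k.
\]
Moreover $\E|\bar wZ|^k\le e^{k}\E_{\theta'}|Z|^k\le(Cb\sqrt k)^k$. So the summands $Y\bar wZ/K_\ell$ satisfy the hypothesis of Lemma~\ref{l:conc}(iii) with parameters $Ca/(K_\ell\sqrt{M_\ell})$.

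Since $K_\ell M_\ell=KM$, these parameters are at most $Ca/(K\sqrt M)$, and their squares sum to at most $Ca^2(\Lambda+1)/(KM)$. As $\Lambda+1\le\log_2M$, we obtain
\begin{equation}\label{dev}
|\langle v,\hat g_\cC(\theta)-\E\hat g_\cC(\theta)\rangle|\le Ca\sqrt{\log M/M}
\end{equation}
except with probability $2e^{-K}$.

\emph{Reuse.} The estimator depends on $\theta$ only through $\theta_U$. While the batch is in use, $(\theta_t-\bar\theta)_U$ has coordinates in $\eta\mathbb Z$ and norm at most $\varrho$. It thus takes at most $(1+2\varrho/\eta)^{d_*}$ values. By the choice of $K$, inequality \eqref{dev} holds for all these values and all $v$ in Lemma~\ref{l:conc}(iv), except with probability $\delta/(mT)$. A union bound over clusters and collection times, together with \eqref{bias}, completes the proof. \qed

\subsection{Proof of Theorem~\ref{t:main} and Corollary~\ref{c:main}}
Work on the event of Theorem~\ref{t:grad}. Write $\theta_{t+1}-\theta_t=(\nabla J(\theta_t)+\varepsilon_t)/L$. Rounding contributes at most $L\eta\sqrt{\dt}/2=L_\sigma b/(2\sqrt M)$ to $\|\varepsilon_t\|$. Theorems~\ref{t:trunc} and~\ref{t:grad} therefore give
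\[
\|\varepsilon_t\|\le\bar\varepsilon:=\zeta_H+\sqrt m\,\chi L_\sigma b\big(C\sqrt{\log M/M}+\beta\big).
\]
By Assumption~\ref{a:L},
\[
J(\theta_{t+1})-J(\theta_t)\ge\frac{\langle\nabla J(\theta_t),\nabla J(\theta_t)+\varepsilon_t\rangle}L-\frac{\|\nabla J(\theta_t)+\varepsilon_t\|^2}{2L}
=\frac{\|\nabla J(\theta_t)\|^2-\|\varepsilon_t\|^2}{2L}.
\]
Summing gives $T^{-1}\sum_t\|\nabla J(\theta_t)\|^2\le2L\Delta/T+\bar\varepsilon^2\le\Xi$.

It follows by the Cauchy--Schwarz inequality that $\sum_t\|\theta_{t+1}-\theta_t\|\le2T\sqrt\Xi/L$. Between consecutive batches of $\cC$, the block $\theta_{U_\cC}$ travels more than $\varrho$. Also $\sum_\cC\|x_{U_\cC}\|\le\sqrt{m\omega}\,\|x\|$ for every $x$. Hence at most $2T\sqrt{m\omega\,\Xi}/(L\varrho)$ batches follow the $m$ initial ones. This proves the theorem.

In the corollary, $\Xi\le\epsilon$ and $T\le5L\Delta/\epsilon$. So there are at most $m+10\Delta\sqrt{m\omega/\epsilon}/\varrho$ batches. Since $M_0\le L_\sigma^2b^2/\epsilon$, the least admissible $M$ is $\tO(m\chi^2L_\sigma^2b^2/\epsilon)$, and $K=\tO(d_*)$. Multiply by the cost of a batch, using $M_0\ge L_\sigma^2/(8R_H^2)$ for the rollouts. \qed

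\subsection{Proof of Theorem~\ref{t:low}}
We build a bounded function from $S$ hidden keys, such that any nearly stationary point reveals the last key. We then show that the keys must be found one after another, realize the function by a policy, and distribute the reward over the graph. Symbols defined in this subsection are local to it.

\paragraph{The hard function.}
Fix integers $S,q\ge1$ and keys $v_1,\dots,v_S\in\{\pm1\}^q$. Put $v_{-1}=v_0=0$, $W=6S+10$, $n=4q+1$ and $\iota=1/100$. Write a point of $\R^{2q+1}$ as $z=(t,x)$ with $x=(x^0,x^1)\in\R^q\times\R^q$. Superscripts are read modulo two.

Define a path $p(t)=(p^0(t),p^1(t))$ by setting $p^k(t)=v_k$ on $[6k-1,6k+9]$ for $-1\le k\le S$. Each block is interpolated linearly between its intervals, and is constant before its first and after its last interval. The path stays in $[-1,1]^{2q}$ and is $1$-Lipschitz for $\|\cdot\|_\infty$.

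Put $E_0=0$, $D_0=(t-7)_+$ and, for $1\le k\le S$,
\[
E_k=\big(\|x^k-v_k\|_\infty-\tfrac12\big)_+,\qquad D_k=\max\{E_k,\ E_{k-1}+6k-t,\ t-6k-7\}.
\]
With $X=\|x-p(t)\|_\infty$, define
\[
g=\Big(1-2\min_{0\le k\le S}D_k\Big)_+,\quad P=5W+t-\big(X-\tfrac14\big)_+,\quad P_0=W-t,\quad G=gP+(1-g)P_0 .
\]
Thus $G$ is a plateau rising along the path, surrounded by ground that slopes back toward the start. On $[-W,W]^{2q+1}$ we have $0\le P_0\le P\le6W$. For $\|\cdot\|_\infty$, the functions $g$ and $P$ are $4$- and $3$-Lipschitz, so $G$ is $25W$-Lipschitz there.

To make the function periodic, write $y\in\R^n$ as $2W\mathbf k+y'$ with $\mathbf k\in\mathbb Z^n$ and $y'\in[-W,W)^n$. Let $s_i=(-1)^{k_i}$ and $e_i=\min\{1,W-|y_i'|\}$. Let $s$ be the majority value of the $s_i$. Let $z(y)$ consist of the first $2q+1$ coordinates $y_i'$ that have $s_i=s$. Define
\[
F(y)=32W\sum_is_ie_i+s\,\big(\min_ie_i\big)\,G(z(y)).
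\]
The second term vanishes on the cell boundaries and is $31W$-Lipschitz. Hence $F$ has period $4W$ in every coordinate, and both $|F|$ and its Lipschitz constant for $\|\cdot\|_\infty$ are at most $F_*:=40Wn$.

We say that $z$ \emph{hits} key $k$ if $\|x^k-v_k\|_\infty<1$, and that $y$ hits it if $z(y)$ does. A fixed point hits a uniformly random key with probability at most $2^{-q}$. For $0\le k\le S$, let $F_k$ be the function built, with the same $W$, from the first $k$ keys only.

\begin{lemma}\label{l:F}
(i) Let $0\le k<S$. If $y$ hits no key of index above $k$, then $F(y)=F_{k+1}(y)$. If $y$ does not hit key $k+1$, then $|F_{k+1}(y)-F_k(y)|\le2$.

(ii) If $y_*$ does not hit key $S$, there is $w$ with $\|w\|_\infty\le1$ such that $\langle\nabla F(y),w\rangle\ge1/8$ for almost every $y$ with $\|y-y_*\|_\infty\le\iota$.
\end{lemma}

\begin{proof}
(i) If key $j$ is not hit, then $D_j\ge1/2$, and $D_j$ has no effect on $g$. In both claims, the two functions therefore have the same value of $g$. In the first claim, $g>0$ forces $t<6k+7.5$, where the two paths coincide. In the second, the two paths differ by at most $2$.

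(ii) We first treat $G$. Suppose $z_*=(t_*,x_*)$ does not hit key $S$, and that the cube $\mathcal B$ of radius $\iota$ around it lies in $(-W,W)^{2q+1}$. Take $w=(\pm\frac14,\sgn(p(t_*)-x_*))$, with the first sign chosen below. We show that the one-sided derivative $\partial_wG$ is at least $1/4$ on $\mathcal B$. These derivatives exist because $g,P,P_0$ are piecewise linear.

On $\mathcal B$, the vector $x-p(t)$ is within $2\iota$ of its value at $z_*$. Hence
\begin{equation}\label{star}
\text{if }|x_j-p_j(t)|\ge\tfrac14,\text{ then $w$ moves $x_j$ toward $p_j(t)$ at unit speed.}
\end{equation}
In particular, $\partial_wX\le-3/4$ wherever $X\ge1/4$.

\emph{Case 1: $t_*\le6$ or $X(z_*)\le0.4$.} Choose the sign $+$, so that $\partial_wP\ge1/4$. It suffices to show that $g=1$ near $\mathcal B$. Where $t\le7$ this holds because $D_0=0$, which settles $t_*\le6$.

Otherwise $X<1/2$ near $\mathcal B$, and $t_*<6S-1$ because key $S$ is not hit. Let $t\in[6k+1,6k+7]$ with $1\le k\le S$. Then $E_k=0$. Also $E_{k-1}=0$ if $t\le6k+3$, and $E_{k-1}\le2$ in any case. Thus $D_k=0$.

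\emph{Case 2: $t_*>6$ and $X(z_*)>0.4$.} Choose the sign $-$. Then $\partial_wP\ge1/2$ and $\partial_wP_0=1/4$. Since $P\ge P_0$, it suffices to show $\partial_wg\ge0$, which is clear where $g=0$. Elsewhere, let $k$ be the least index minimizing $D_k$. We show $\partial_wD_k\le0$.

This is clear for $k=0$. For $k\ge1$, the inequality $D_k<1/2$ gives $6k-0.5<t<6k+7.5$. So $p^k(t)=v_k$, and $\partial_wE_k\le0$ by \eqref{star}. The third entry of $D_k$ decreases along $w$. It remains to consider the second entry when it attains the maximum, in which case it is nonnegative.

Suppose that $E_{k-1}=0$. Then $t\le6k$. For $k=1$ this gives $D_0=0$. For $k\ge2$ it gives $D_{k-1}=0$, because $E_{k-2}\le E_k+2<2.5$ and $t-6(k-1)>5.5$. Either conclusion contradicts the choice of $k$. So $E_{k-1}>0$.

If $t\le6k+3$, then $p^{k-1}(t)=v_{k-1}$, and \eqref{star} gives $\partial_wE_{k-1}=-1$. If $t>6k+3$, then $E_{k-1}>3$. Every coordinate attaining $E_{k-1}$ then has $|x_j|>2$ and moves toward $[-1,1]$, so again $\partial_wE_{k-1}=-1$. In both situations the second entry has derivative $-3/4$. This proves $\partial_wG\ge1/4$.

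The direction just constructed has one more property: $w_iz_{*,i}\le0$ whenever $|z_{*,i}|\ge W-2$. For the coordinates of $x$ this holds because $p$ stays in $[-1,1]^{2q}$. For $t$ it holds because $t_*\le2-W$ falls under Case 1 and $t_*\ge W-2$ under Case 2.

We now treat $F$. Suppose some $e_i(y_*)<1-\iota$. Then $s_ie_i$ is affine in $y_i$, with slope $\pm1$, on the cube around $y_*$. A signed coordinate direction therefore gives derivative at least $32W-31W\ge1$.

Otherwise the cube lies inside one cell, and $\min_ie_i\ge1/2$ on it. Take the direction found for $z(y_*)$, padded with zeros. By the property above, no $e_i$ decreases along it. Since $G\ge0$, we get $\partial_w(sF)\ge1/8$, and $sw$ is the required vector.
\end{proof}

\begin{lemma}\label{l:info}
Let the keys be independent and uniform. An algorithm makes at most $Q$ adaptive queries. Each consists of points $y,y'$ and a $\lambda$-Lipschitz map $\varphi:\R\to[\frac14,\frac34]$, and returns a Bernoulli variable of mean $\varphi(F(y)-F(y'))$. If $Q\lambda^2\le10^{-5}S$ and $2^q\ge256S(Q+1)$, then the output point hits key $S$ with probability at most $1/4$.
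\end{lemma}

\begin{proof}
Treat the output as a last, unanswered query. Consider a modified process with a level $k$, initially zero. When a query arrives, the level is raised by one for as long as one of its points hits key $k+1$. The process stops at level $S$. Otherwise the query is answered using $F_{k+1}$, for the updated $k$.

By Lemma~\ref{l:F}(i), this process can be coupled to agree with the real one until a query hits a key of index above $k+1$. Those keys have not been used, so they are uniform given the history. Such a hit has total probability at most $2S(Q+1)2^{-q}\le1/128$. In its absence, the output hits key $S$ only if level $S$ is reached.

Put $Q_1=\lfloor2Q/S\rfloor$. Call a level \emph{fast} if it is entered and then left after at most $Q_1$ answers. When level $k$ is entered, $v_{k+1}$ is uniform given the history and the earlier keys. If the answers at this level used $F_k$, they would not depend on $v_{k+1}$. The level would then be fast with probability at most $2(Q_1+1)2^{-q}\le1/64$.

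A query answered at level $k$ does not hit key $k+1$. By Lemma~\ref{l:F}(i), using $F_{k+1}$ in place of $F_k$ changes its mean by at most $4\lambda$. The Kullback--Leibler divergence per answer is thus at most $(4\lambda)^2/(3/16)\le86\lambda^2$. Stop both experiments when the level is left or before answer $Q_1+1$. By the chain rule and Pinsker's inequality, the joint laws of the key and the transcript are within $\sqrt{43Q_1\lambda^2}\le1/32$ in total variation.

Each level is therefore fast with probability at most $1/16$. Reaching level $S$ with at most $Q$ answers requires at least $S/2$ fast levels. By Markov's inequality this has probability at most $1/8$.
\end{proof}

\begin{lemma}\label{l:pol}
Let $1\le h_1\le S\le2^q$ be integers. There are a finite action set, a periodic policy $\pi(a|\theta)$ with $\theta\in\R^n$, a map $\hat y$ from $h_1$-tuples of actions to $\R^n$, and $\nu>0$, none depending on the keys, with the following properties. The policy satisfies $\|\nabla\log\pi\|\le B$ and $\|\nabla^2\log\pi\|\le2B^2$. For $h_1$ independent actions, the function $V(\theta)=\E_\theta F(\hat y)/F_*$ satisfies $|V|\le1$, $\|\nabla^2V\|\le3h_1B^2$ and
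\begin{equation}\label{steep}
\|\nabla V(\theta)\|\ge\frac{c_0B\sqrt{h_1}}{q^3S}\quad\text{unless $\nu\theta$ hits key $S$.}
\end{equation}
\end{lemma}

\begin{proof}
Let $\xi\in\R^n$ have independent logistic coordinates of scale $\varsigma=\sqrt{h_1}/(C_1q)$, where $C_1$ is a large absolute constant. Put $\nu=B\varsigma/\sqrt n$. The action is $\nu\theta+\xi$, rounded down to a grid of mesh $\mu$ and reduced modulo $4W$, where $1/\mu$ is a large integer.

The logistic density $\phi$ satisfies $|\phi'|\le\phi/\varsigma$ and $|\phi''|\le\phi/\varsigma^2$. Hence $\|\nabla\pi\|\le B\pi$ and $\|\nabla^2\pi\|\le B^2\pi$, which give the bounds on $\log\pi$. The bound on $\nabla^2V$ follows from $\nabla^2V=\E[F(\hat y)(\psi\psi^\top+\nabla\psi)]/F_*$ and Lemma~\ref{l:basic}(iii).

Let $\hat y=a_1+h_1^{-1}\sum_h[a_h-a_1]$, where the bracket is the representative modulo $4W$ in $[-2W,2W)^n$. Let $\bar\xi$ be the mean of the $h_1$ noise vectors. Call the noise \emph{good} if all its coordinates are below $W/2$ in absolute value and $\|\bar\xi\|_\infty\le\iota$.

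A logistic coordinate $\xi_i$ satisfies $\PP(|\xi_i|\ge x)\le2e^{-x/\varsigma}$. It also satisfies $\E e^{\alpha\xi_i}=\pi\alpha\varsigma/\sin(\pi\alpha\varsigma)\le e^{2\alpha^2\varsigma^2}$ for $|\alpha|\varsigma\le1/2$. A Chernoff bound with $\alpha=1/(2\varsigma\sqrt{h_1})$ shows that the noise fails to be good with probability
\[
p_0\le2nh_1e^{-W/(2\varsigma)}+4ne^{-\iota\sqrt{h_1}/(2\varsigma)}\le6nSe^{-C_1q/200}.
\]

First omit the rounding. Then $\hat y=\nu\theta+\tilde\xi$ modulo $4W$, where $\tilde\xi$ has a density, does not depend on $\theta$, and equals $\bar\xi$ for good noise. Thus $\nabla\E F(\hat y)=\nu\E\nabla F(\nu\theta+\tilde\xi)$. Take $w$ from Lemma~\ref{l:F}(ii) at $y_*=\nu\theta$. Since $S\le2^q$ and $C_1$ is large,
\[
\langle\nabla\E F(\hat y),w\rangle\ge\nu\big(\tfrac18(1-p_0)-F_*p_0\big)\ge\nu/16.
\]
The gradient therefore has norm at least $\nu/(16\sqrt n)$.

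For good noise, rounding moves $\hat y$ by at most $\mu$ in each coordinate, modulo $4W$. The unrounded sample has score of norm at most $h_1B=\nu C_1q\sqrt{nh_1}$. So rounding changes the gradient by at most $\nu C_1q\sqrt{nS}\,F_*(\mu+2p_0)$. This is below $\nu/(32\sqrt n)$ for large $C_1$ and small $\mu$. Hence $\|\nabla V\|\ge\nu/(32\sqrt nF_*)$, which is \eqref{steep}.
\end{proof}

\paragraph{Part (i).}
Take
\[
h_1=\Big\lfloor\frac1{1-\gamma}\Big\rfloor,\qquad S=\Big\lceil\Big(\frac{Q\Delta^2}{(\chi_\kappa L'_\sigma)^2}\Big)^{1/3}\Big\rceil,\qquad q=\big\lceil\log_2\big(256S(Q+1)\big)\big\rceil .
\]
The hypotheses give $Q\ge16$, $h_1\le S\le Q$ and $q=\mathcal O(\log Q)$.

Agent $1$ uses the policy of Lemma~\ref{l:pol}. The other agents have a single action and no parameters. Every local state consists of a clock, which counts from zero to $h_2=h_1+D_\cG$ and stops, and a record, which is initially empty. Agent $1$ records its first $h_1$ actions. At every step, each other agent copies the record of a fixed neighbor that is closer to agent $1$. All agents thus hold the complete record at time $h_2$.

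An agent $i$ whose clock reads $h_2$ and whose record is complete receives
\[
r_i=\frac{(1-\gamma)\Delta}{2\gamma^{h_2}}\;u_i\;\frac{F(\hat y)}{F_*},
\]
and all other rewards are zero. Since $\gamma^{h_1-1}\ge\gamma^{\gamma/(1-\gamma)}\ge1/e$ and $\Delta\le\Delta_0$, we have $|r_i|\le R$. Since $\one^\top u=N$, we have $J=\Delta V/2$. By Lemma~\ref{l:pol}, this is an instance.

Draw the keys uniformly. Rollouts do not depend on them and can be treated as the learner's own randomness. For $H\le h_2$ all returns $\hat r_j$ vanish, and for $H>h_2$,
\begin{equation}\label{seen}
\hat r_j(\tau)=\frac{(A_\kappa u)_j}N\,(1-\gamma^{H-h_2})\,\frac{\Delta F(\hat y)}{2F_*},\qquad\frac{|(A_\kappa u)_j|}N\le\frac1{\chi_\kappa}.
\end{equation}
Return differences are at most $\Delta/\chi_\kappa\le L'_\sigma/4$ in absolute value, so all answers have means in $[\frac14,\frac34]$.

Every query therefore has the form of Lemma~\ref{l:info}, with $\lambda=\Delta/(2F_*\chi_\kappa L'_\sigma)\le\Delta/(2400S\chi_\kappa L'_\sigma)$. The choice of $S$ gives $Q\lambda^2\le10^{-5}S$. So $\nu\hat\theta$ misses key $S$ with probability at least $3/4$, and \eqref{steep} yields
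\[
\E\|\nabla J(\hat\theta)\|^2\ge\frac{c_0\Delta^2B^2h_1}{q^6S^2}.
\]
This is \eqref{low} on average over the keys, and hence for some choice of them.

\paragraph{Part (ii).}
Keep $h_1$, and put
\[
Q'=\Big\lceil\frac{4n_\kappa Q}N\Big\rceil,\qquad S=\Big\lceil\Big(\frac{Q'\Delta^2}{(NL'_\sigma)^2}\Big)^{1/3}\Big\rceil,\qquad q=\big\lceil\log_2\big(256S(Q'+1)\big)\big\rceil .
\]
The hypotheses give $Q'\le5n_\kappa Q/N$, $h_1\le S$ and $q=\mathcal O(\log Q)$.

Now every agent has independent keys, uses the policy of Lemma~\ref{l:pol} and records its own actions. It is rewarded as above on its own record, with $h_2=h_1$ and $u_i=1$. This is an instance, with $J(\theta)=\frac\Delta{2N}\sum_iV_i(\theta_i)$. Return differences are at most $\Delta\le L'_\sigma/4$ in absolute value.

Let $Q_i$ be the number of queries whose neighborhood contains $i$. Since $\sum_iQ_i\le n_\kappa Q$, at most $N/4$ agents have $Q_i>Q'$.

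Fix $i$, reveal the keys of all other agents, and abort the learner if $Q_i$ is about to exceed $Q'$. Queries not involving $i$ can then be simulated. The others have the form of Lemma~\ref{l:info}, with $\lambda\le\Delta/(2400SNL'_\sigma)$. So the probability that $Q_i\le Q'$ and $\nu\hat\theta_i$ hits the last key of agent $i$ is at most $1/4$.

In expectation, at least $N/2$ agents therefore miss their last key. By \eqref{steep},
\[
\E\|\nabla J(\hat\theta)\|^2\ge\frac{c_0\Delta^2B^2h_1}{Nq^6S^2}.
\]
Substituting $S^3\le Cn_\kappa Q\Delta^2/(N^3(L'_\sigma)^2)$ gives \eqref{low}.

\paragraph{Part (iii).}
Use the instance of part (i) with $S=h_1=1$, $q=2$ and $\Delta'$ in place of $\Delta$. By \eqref{seen}, the modeled means equal $1/2$ if $\chi_\kappa=\infty$, and are within $\Delta'/(\chi_\kappa L'_\sigma)\le\beta$ of $1/2$ otherwise. The evaluators may thus answer with fair coins. The output is then independent of the key and misses it with probability at least $3/4$. Inequality \eqref{steep} completes the proof. \qed

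\end{document}
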